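# Deleting Outliers Before the Quotas Are Known in Fair k-Center Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the fair $k$-center problem with $z$ outliers, quotas divide $k$ centers among $m$ attributes, and the best outliers depend on the quotas. We ask how many points must be deleted in advance so that, under every choice of quotas, the rest can be served within $\alpha$ times the optimal radius. We determine this number up to constant factors for every $\alpha\geqslant1$ other than 2 and 3. For $\alpha<2$, it is exactly $\binom{k+m-1}{m-1}z$. For $2<\alpha<3$ and fixed $m\geqslant2$, the worst-case multiple of $z$ is $\Theta(k^{m-2}+\log(k+1))$. For $\alpha>3$, it is $\Theta(2^m\log(1+k/2^m))$. For fixed $m$, the last bound improves exponentially on the factor $k+1$ given by peeling, and it is attained in polynomial time when $\alpha>6$.

**Key words:** $k$-center problem; fairness constraints; outlier removal; approximation threshold

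## 1 Introduction

A dataset is usually cleaned once and then summarized many times. When a summary must be fair, the number of representatives granted to each group is a policy decision, which may be made or revised long after the cleaning. It is therefore useful to know whether outliers can be identified without knowing that decision.

The fair $k$-center problem with outliers[1, 2] makes this question precise. Every point of a dataset $Q$ has one of $m$ attributes. A *quota vector* $q=(q_1,\ldots,q_m)$ consists of nonnegative integers with sum $k$. A set $S\subseteq Q$ is *$q$-feasible* if it has at most $q_j$ points of each attribute $j$. We write $\mathrm{OPT}(q)$ for the least radius within which a $q$-feasible set covers all but at most $z$ points.

Our question comes from the centralized algorithm of Yuan, Diao, Du, and Liu[1]. It first chooses $k$ balls without reading the attributes, and then enforces the quotas by matching. Its analysis argues that all points in these balls remain served. That argument assumes that the optimal solution serves the center of every chosen ball, which can fail. Take $k=1$ and two distant groups of $z$ coincident points, one group for each of two attributes. Both quota vectors have optimum zero, but they require opposite groups to be deleted. Thus, deleting $z$ points in advance is not enough, and we ask how many are.

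**Definition 1** A set $Z\subseteq Q$ is *$\alpha$-universal* if, for every quota vector $q$ with finite $\mathrm{OPT}(q)$, some $q$-feasible set covers $Q\setminus Z$ within $\alpha\,\mathrm{OPT}(q)$. The *deletion factor* is

$$\beta_\alpha(m,k):=\sup_{z\geqslant1,\;Q}\ \min\{|Z|/z: Z\text{ is }\alpha\text{-universal}\}.$$

As in Ref. [1], centers range over all of $Q$. Deleting a point only removes the obligation to serve it.

For a single quota vector, the problem is a case of matroid center with outliers. Reference [3] gave a 7-approximation, and Refs. [4, 5] gave 3-approximations. The ratio 3 is optimal unless P = NP[6]. These algorithms need the quotas to select the outliers.

To our knowledge, universal sets have not been studied, but two bounds follow from existing methods. The union of the optimal outlier sets gives $\beta_1\leqslant\binom{k+m-1}{m-1}$. The peeling method of Ref. [7], used for $k$-center in Ref. [8], gives $\beta_3\leqslant k+1$.

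In this paper, we prove that for $m\geqslant2$ and $k\geqslant1$,

$$\beta_\alpha(m,k)=\begin{cases}\binom{k+m-1}{m-1}, & 1\leqslant\alpha<2;\\[2pt] \Theta_{m,\alpha}\big(k^{m-2}+\log(k+1)\big), & 2<\alpha<3;\\[2pt] \Theta_\alpha\big(2^m\log(1+k/2^m)\big), & \alpha>3.\end{cases}\tag{1}$$

The subscripts show what the hidden constants depend on. In particular, the deletion factor falls from polynomial to logarithmic in $k$ at ratio 2 for two attributes, and at ratio 3 for any larger fixed number of attributes. The lower bounds hold regardless of running time.

## 2 Related Work

Clustering with outliers was introduced in Ref. [9]. Reference [10] studied outlier removal as a preprocessing step for $k$-means. It discards $O(kz)$ points in general, and $O(z)$ points when every optimal cluster has at least $3z$ points. Under that size assumption, Ref. [11] showed that nearest-neighbor scores give a factor-3 reduction for $k$-center. We make no assumption on cluster sizes.

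There is also work on fair $k$-center summaries for massive data[1, 12]. The summary in Ref. [1] leaves the choice of outliers to a machine that knows the quotas. Reference [13] used outliers to obtain exact proportions inside clusters, which is a different notion of fairness.

Besides peeling, we borrow three tools: matching a separated set to nearby attributes[3, 12], nesting solutions at geometrically increasing radii[14], and the linear programming rounding of Ref. [15].

Section 3 fixes notation, Section 4 proves the upper and lower bounds in Eq. (1), and Section 5 lists the remaining questions.

## 3 Preliminary

The distance $\delta$ on the finite set $Q$ is symmetric and obeys the triangle inequality. Distinct points may be at distance zero. The distance between two sets is the least distance between their points, and is infinite if one set is empty. We write $B(v,r)$ for the set of points within $r$ of $v$, and $\Delta$ for the diameter of $Q$.

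A set $S$ *covers* $X$ within $r$ if $\delta(v,S)\leqslant r$ for all $v\in X$. It is a *robust $r$-cover* if it covers all but at most $z$ points of $Q$ within $r$. For a set $J$ of attributes, $q(J)=\sum_{j\in J}q_j$, and $F_J$ is the set of points whose attribute is outside $J$.

A family of disjoint nonempty sets is *admissible* if, for every integer $w\geqslant1$, at most $z/w$ of its members have $w$ or more points. The $h$-th largest member of such a family has at most $z/h$ points.

Given $0<\epsilon\leqslant1$, put $\theta=1+\epsilon/3$. Let $L$ be the least integer with $\theta^L\geqslant2+6/\epsilon$, and put $\lambda=\theta^L$. Then

$$L=O(\epsilon^{-1}\log(2/\epsilon)),\qquad \lambda/(\lambda-2)\leqslant\theta,\qquad\theta^2\leqslant1+\epsilon.$$

## 4 Problem and Algorithm

### 4.1 Universal sets for ratios above 3

We begin with the peeling bound, whose proof we include for completeness.

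**Lemma 1**[7, 8] A 3-universal set of at most $(k+1)z$ points can be found in polynomial time.

**Proof** Perform $z$ rounds. Each deletes $k+1$ of the remaining points, chosen by farthest-first traversal[16], or all of them if fewer remain. We may assume that some point survives.

Consider an optimal solution $S$ of radius $r$. If every round deletes one of its outliers, no outlier survives. Otherwise, the $k+1$ points of some round are all within $r$ of $S$, so two of them are within $2r$ of each other. By the farthest-first rule, every surviving point is within $2r$ of a point of that round, and hence within $3r$ of $S$. ■

To improve this bound, we replace the many quota vectors by $2^m-1$ covering conditions. The next lemma is the matching argument of Ref. [3], expressed through Hall's theorem.

**Lemma 2** Let $X\subseteq Q$. Suppose that for each nonempty $J$, the set $F_J$ together with at most $q(J)$ further points covers $X$ within $\rho$. Then a $q$-feasible set covers $X$ within $3\rho$.

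**Proof** Let $P$ be a maximal subset of $X$ with pairwise distances greater than $2\rho$. For a nonempty $P'\subseteq P$, let $J$ be the set of attributes occurring within $\rho$ of $P'$. No point of $P'$ is within $\rho$ of $F_J$, and each further point covers at most one point of $P'$. Thus, $|P'|\leqslant q(J)$.

By Hall's theorem, we can choose a center within $\rho$ of every point of $P$ while using each attribute $j$ at most $q_j$ times. Since $P$ covers $X$ within $2\rho$, the lemma follows. ■

At one radius, each covering condition costs only $z$ deletions. However, different quota vectors may have very different optimal radii. Algorithm 1 lets these radii share their deletions. A set deleted at a large radius either consists of outliers at a smaller radius, or releases a center that can be used elsewhere.

We allow the points to carry an auxiliary coloring $\chi$ with one or two colors. A *replacement* for $S$ is a set with at most as many points of each color as $S$.

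**Algorithm 1 Reserve**

```
Input: set F, coloring χ, partition Π_0 of Q,
       radii r_i = λ^(i-1) r_1 and sets S_i for i = 1, ..., N
Step 1: for i = 1, ..., N, obtain Π_i from Π_(i-1) as follows:
Step 2:    Discard every part within distance r_i of F;
Step 3:    Assign every other part within r_i of a center of S_i to one
           such center, and unite the parts assigned to the same center
           into one served part;
Step 4:    Keep the remaining parts and call them lost at level i;
           label each by the set of colors occurring within r_i of it;
Step 5: Set Z = ∅ and create an empty bank for each label;
Step 6: for i = N, ..., 1 and each part C lost at level i with C ∩ Z = ∅
Step 7:    if adding C keeps the bank of its level-i label admissible,
           add C to that bank and set Z ← Z ∪ C;
Output: Z
```

**Lemma 3** Suppose that the parts of $\Pi_0$ have diameter at most $2r_1/\lambda$, and that each $S_i\cup F$ is a robust $r_i$-cover. Then each $S_i$ has a replacement $S_i'$ such that $S_i'\cup F$ covers $Q\setminus Z$ within $\rho_i=r_i\lambda/(\lambda-2)$.

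**Proof** Note that $r_i+2\rho_i/\lambda=\rho_i$. We claim that the parts of $\Pi_{i-1}$ have diameter at most $2\rho_i/\lambda$. This holds for $i=1$. If it holds for $i$, each served part of $\Pi_i$ is covered by its center within $\rho_i$. Its diameter is then at most $2\rho_i=2\rho_{i+1}/\lambda$. Lost parts are unchanged, so the claim follows by induction.

Consequently, $F$ covers within $\rho_i$ every part discarded at levels $1,\ldots,i$. A part lost at level $i$ can be covered within $\rho_i$ by one point of any color in its label. The parts lost at level $i$ contain at most $z$ points in total.

Consider the moment when Step 6 finishes level $i$, and call the members of the banks *blocks*. Every block is a union of parts of $\Pi_i$. Fix a label, and suppose that $b>0$ lost parts with this label lie outside $Z$. The smallest of them was rejected in Step 7. Hence, for some $w$ not exceeding its size, the bank has $h$ blocks of size at least $w$, where $(h+1)w>z$.

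Suppose that $a$ of these $h$ blocks contain a served part. The other $h-a$ consist of lost parts, so

$$(h-a+b)w\leqslant z<(h+1)w.$$

Therefore, $b\leqslant a$.

Choose one served part in each of these $a$ blocks. Its center is no longer needed, because the part lies in $Z$. The center is within $r_i$ of the block, and the block was labeled at a radius of at least $r_i$. Thus, the color of the center belongs to the label. We can therefore exchange $b$ of these centers for points of the same colors that cover the $b$ lost parts.

Blocks in different banks are disjoint, so no center is exchanged twice. Performing the exchanges for all labels gives $S_i'$. Later additions to $Z$ do no harm. ■

Next, we extend Lemma 3 to all radii and bound the number of deletions. A *task* consists of a set $F$, a coloring $\chi$, and sets $S(r)$, $r\geqslant0$, such that $S(r)\cup F$ is a robust $r$-cover.

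**Lemma 4** Suppose we are given $g$ tasks and a robust $r^*$-cover with at most $k$ points, where $r^*>0$. There is a set $Z$ of $O(Lgz\log(2+k/g))$ points with the following property. For every $r\in\{0\}\cup[r^*,2\Delta]$, there is $r'\geqslant r$ such that, in each task, $F$ and a replacement for $S(r')$ together cover $Q\setminus Z$ within $(1+\epsilon)r$.

**Proof** The given cover yields a partition $\Pi_0$ into at most $k$ clusters of diameter at most $2r^*$ and at most $z$ singletons. Consider the radii $0,r^*,r^*\theta,r^*\theta^2,\ldots$, up to the first that reaches $2\Delta$.

For each task and each of the first $L+1$ radii $r'$, delete the at most $z$ points that $S(r')\cup F$ fails to cover within $r'$. The other radii form at most $L$ geometric sequences of ratio $\lambda$, each starting at $\lambda r^*$ or above. Run Algorithm 1 separately for every task and sequence, and delete all its outputs.

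Given $r$, let $r'$ be the least listed radius with $r'\geqslant r$. Then $r'\leqslant\theta r$. By the direct deletions or Lemma 3, the covering radius is at most $\theta r'\leqslant(1+\epsilon)r$.

It remains to count. There are at most $3Lg$ banks. Put $h=\lceil k/g\rceil$. The $h$ largest blocks of a bank contain at most $z(1+\ln h)$ points. Every other block is a union of parts of $\Pi_0$, each of size at most $z/h$. All such parts together contain at most $kz/h+z\leqslant(g+1)z$ points. Hence,

$$|Z|\leqslant(L+1)gz+3Lgz(1+\ln h)+(g+1)z.\qquad■$$

Unless stated otherwise, $r^*$ is the least positive distance in $Q$ for which a robust $r^*$-cover with at most $k$ points exists. If $\Delta=0$, we take $r^*=1$. Every finite $\mathrm{OPT}(q)$ then lies in $\{0\}\cup[r^*,\Delta]$.

**Theorem 1** $\beta_{3(1+\epsilon)}(m,k)=O\big(L\,2^m\log(1+k/2^m)\big)$.

**Proof** If $k\leqslant2^m$, Lemma 1 suffices. Otherwise, create one task for each nonempty $J$. It uses $F_J$, a single color, and a smallest set $S_J(r)$ for which $S_J(r)\cup F_J$ is a robust $r$-cover.

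If $r'\geqslant\mathrm{OPT}(q)$, the optimal centers with attributes in $J$ are a candidate for $S_J(r')$. Thus, $|S_J(r')|\leqslant q(J)$. Take $Z$ from Lemma 4 with $g=2^m-1$. For each $q$, its guarantee at $r=\mathrm{OPT}(q)$ is the hypothesis of Lemma 2 with $X=Q\setminus Z$ and $\rho=(1+\epsilon)\mathrm{OPT}(q)$. ■

This construction uses smallest covers. At the cost of a factor of 2 in the radius, it becomes efficient.

**Lemma 5** A $6(1+\epsilon)$-universal set of $O(L\,2^mz\log(1+k/2^m))$ points can be computed in time polynomial in the input size, $k$, and $1/\epsilon$. So can the corresponding centers for any given $q$.

**Proof** We may assume $k>2^m$. We compute $S_J(r)$ by the rounding of Ref. [15]. Let $V=\{v:\delta(v,F_J)>r/2\}$. Find the least integer $t\geqslant0$ for which there are $x_c\geqslant0$ for $c\in Q$ and $u_v\in[0,1]$ for $v\in V$ satisfying

$$\sum_c x_c\leqslant t,\qquad u_v\leqslant\sum_{c\in B(v,r/2)}x_c,\qquad\sum_v u_v\geqslant|V|-z.$$

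If $r\geqslant2\,\mathrm{OPT}(q)$, then $t\leqslant q(J)$.

Repeatedly choose the remaining $p\in V$ with largest $u_p$, and remove the set $C_p$ of remaining points within $r$ of it. The balls $B(p,r/2)$ are disjoint, so $\sum_pu_p\leqslant t$. Also, $\sum_pu_p|C_p|\geqslant|V|-z$. Hence, the $t$ largest sets $C_p$, or all of them if there are fewer, contain at least $|V|-z$ points. Their points $p$ form $S_J(r)$.

If $\Delta>0$, let $r^*$ be twice the least positive distance $d$ with $|S_{\{1,\ldots,m\}}(2d)|\leqslant k$. The proof of Theorem 1 now applies with $r=2\,\mathrm{OPT}(q)$. There are fewer than $k$ tasks and polynomially many radii. To find the centers, run the matching of Lemma 2 with $\rho=\theta r'$ for each listed radius $r'$, and keep the best solution. ■

### 4.2 Universal sets for ratios above 2

Below ratio 3, we use a cheaper move than matching. Suppose that points are assigned to centers within distance $r$. To *convert* a center is to replace it by a point assigned to it. The new center covers the same cluster within $2r$, and may have a different attribute.

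With two attributes, conversions show that only the two extreme quota vectors matter.

**Lemma 6** Let $m=2$ and $a\leqslant q_1\leqslant b$. If $X$ is covered within $\rho$ both by an $(a,k-a)$-feasible set and by a $(b,k-b)$-feasible set, then a $q$-feasible set covers $X$ within $2\rho$.

**Proof** Assign $X$ to the first set. If at least $q_1-a$ centers of attribute 2 serve a point of attribute 1, converting $q_1-a$ of them finishes the proof. Otherwise, fewer than $q_1$ centers serve points of attribute 1. After conversion, at most $q_1$ centers of attribute 1 cover all those points within $2\rho$.

Symmetrically, the second set either finishes the proof or gives at most $q_2$ centers of attribute 2 that cover the points of attribute 2 within $2\rho$. In the remaining case, take the union of the two covers. ■

For $m\geqslant3$, we first treat one radius $r\geqslant0$. For every $q$ with $\mathrm{OPT}(q)\leqslant r$, fix an optimal solution $S_q$, its outlier set $O_q$, and an assignment of $Q\setminus O_q$ to centers within $r$. A center is *mixed* if it serves a point of another attribute.

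We put $q$ in *class* 0 if $S_q$ has no mixed center. We put it in class $s\in\{1,2,4,\ldots\}$ if the number of mixed centers lies in $[s,2s)$. In the latter case, there are attributes $a\neq b$ such that at least $\sigma=\lceil s/m^2\rceil$ centers of attribute $a$ serve a point of attribute $b$. Fix one such pair as the *direction* of $q$. With $e_j$ denoting a unit vector, the *segment* of $q$ is

$$\{q+i(e_b-e_a):i=0,1,\ldots,\sigma\}.$$

By conversion, every vector in this segment has a feasible set that covers $Q\setminus O_q$ within $2r$.

Algorithm 2 uses a trade-off between the classes. Many mixed centers give a long segment, while few mixed centers allow the attributes to be covered almost independently.

**Algorithm 2 SelectQuotas**

```
Input: radius r and solutions (S_q, O_q) for all q with OPT(q) ≤ r
Step 1: for each nonempty class s
Step 2:    For each attribute j, select a vector q^j of the class whose
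           j-th coordinate t_j is smallest;
Step 3:    Call q in the class critical if q_j < t_j + 4s for at least
           two attributes j;
Step 4:    for each direction (a, b)
Step 5:       Scan the critical vectors of this direction by decreasing
              q_a, and select each one that is not in the segment of a
              vector selected earlier in this scan;
Output: the union Z of the sets O_q over all selected q
```

**Lemma 7** For $m\geqslant3$, Algorithm 2 deletes at most $37m^6(k+1)^{m-2}z$ points. For every $q$ with $\mathrm{OPT}(q)\leqslant r$, a $q$-feasible set covers $Q\setminus Z$ within $2r$.

**Proof** Every critical vector lies in the segment of a selected vector, so it has the required cover.

Suppose that $q$ is in class $s$ and is not critical. There is an attribute $j_0$ such that $q_j\geqslant t_j+4s$ for all $j\neq j_0$. We also have $q_{j_0}\geqslant t_{j_0}$. In $S_{q^j}$, the points of $Q\setminus Z$ with attribute $j$ are served by at most $t_j$ centers of attribute $j$ and at most $2s$ other centers.

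For $j=j_0$, keep these centers unchanged. For $j\neq j_0$, convert the other centers to attribute $j$. The union of the resulting sets covers $Q\setminus Z$ within $2r$. It has at most $t_{j_0}$ centers of attribute $j_0$, and at most $t_j+2s+2s$ centers of each other attribute $j$. Thus, it is $q$-feasible.

We now count the selected vectors. Class 0 has no critical vector. For $s\geqslant1$, the segments selected in one scan are disjoint, and each has at least $s/m^2$ vectors. Since $\sigma\leqslant s$, each vector in these segments has two coordinates $j$ lying in their intervals $[t_j-s,t_j+5s)$. The number of such quota vectors is at most

$$\binom m2(6s)^2(k+1)^{m-3}.$$

One scan therefore selects at most $18m^4s(k+1)^{m-3}$ vectors. There are fewer than $m^2$ directions, and the values of $s$ sum to at most $2k$. Hence, Step 5 selects at most $36m^6(k+1)^{m-2}$ vectors in total. Step 2 selects at most $m(k+1)$ more. ■

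**Theorem 2** For every $\alpha>2$ and $m\geqslant2$, $\beta_\alpha(m,k)=O_{m,\alpha}(k^{m-2}+\log(k+1))$.

**Proof** Choose $\epsilon$ with $2(1+\epsilon)\leqslant\alpha$.

First, let $m=2$. Create two tasks with $F=\varnothing$, using the attributes as colors. In task $j$, let $S(r)$ be an optimal solution for the vector that minimizes $q_j$ subject to $\mathrm{OPT}(q)\leqslant r$. If there is no such vector, let $S(r)=Q$. Lemma 4 gives a set $Z$ of $O(Lz\log(k+1))$ points. Each $q$ lies between the two extreme vectors at every radius $r'\geqslant\mathrm{OPT}(q)$. Hence, Lemma 6 applies to $Q\setminus Z$ with $\rho=(1+\epsilon)\mathrm{OPT}(q)$.

Next, let $m\geqslant3$. Take a robust $r^*$-cover with at most $k$ points, and assign the covered points to its centers. Delete its outliers and every cluster with at most $z$ points. This costs at most $(k+1)z$ deletions. For any $q$, each surviving cluster contains a point served by the optimal solution. If $\mathrm{OPT}(q)\geqslant2r^*$, that solution therefore covers the whole cluster within $\mathrm{OPT}(q)+2r^*\leqslant2\,\mathrm{OPT}(q)$.

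For the other vectors, apply Lemma 7 at radius 0 and at the radii $r^*(1+\epsilon)^i$, $i\geqslant0$, up to the first that reaches $2r^*$. Deleting these $O(1/\epsilon)$ outputs completes the construction. ■

### 4.3 Matching lower bounds

In the following constructions, a *group* is a set of coincident points.

**Theorem 3** For $m\geqslant2$ and $1\leqslant\alpha<2$, $\beta_\alpha(m,k)=\binom{k+m-1}{m-1}$.

**Proof** Let $K=\binom{k+m-1}{m-1}$ be the number of quota vectors. Deleting an optimal outlier set for each vector gives the upper bound.

For the lower bound, fix any $z\geqslant1$. Let $A$ contain $k$ points of each attribute, at pairwise distance 1. For each $k$-subset $T\subseteq A$, add a group $G_T$ of $z$ points. For each $(k-1)$-subset $T\subseteq A$, add $k+1$ large groups of $Kz$ points each. The groups have arbitrary attributes and are at pairwise distance 2. A group associated with $T$ is at distance 2 from each point of $T$, and at distance 1 from each point of $A\setminus T$. All positive distances are 1 or 2, so the triangle inequality holds.

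A $k$-subset $T$ of $A$ covers everything except $G_T$ within 1. Thus, $\mathrm{OPT}(q)\leqslant1$ for every $q$.

Suppose that $Z$ is $\alpha$-universal and $|Z|<Kz$. Let $S$ be a $q$-feasible cover of $Q\setminus Z$ of radius less than 2. If $S\cap A$ lay in a $(k-1)$-subset of $A$, each of the $k+1$ associated large groups would need its own center, which is impossible. Thus, $S$ is a $k$-subset of $A$ with attribute counts exactly $q$, and $G_S\subseteq Z$. Different vectors give different groups, so $|Z|\geqslant Kz$, a contradiction. ■

**Theorem 4** For $m\geqslant3$ and $1\leqslant\alpha<3$, $\beta_\alpha(m,k)\geqslant\binom{k+m-2}{m-2}$.

**Proof** Let $z>(m-2)k$. Let $A$ contain $k$ points of each attribute $1,\ldots,m-1$, at pairwise distance 2. For each $k$-subset $T\subseteq A$, add a group $G_T$ of $z-(m-2)k$ points of attribute $m$. Distinct groups are at distance 2. The group $G_T$ is at distance 3 from each point of $T$, and at distance 1 from each point of $A\setminus T$. Every triangle on distinct locations has sides $(2,2,2)$ or $(2,x,y)$ with $x,y\in\{1,3\}$, so the triangle inequality holds.

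Consider $q$ with $q_m=0$. A $k$-subset $T$ with attribute counts $q$ covers within 1 everything except $G_T$ and $A\setminus T$. These contain $z$ points in total, so $\mathrm{OPT}(q)\leqslant1$.

Every $q$-feasible set is contained in such a $T$, and is therefore at distance at least 3 from $G_T$. Hence, an $\alpha$-universal set contains a group $G_T$ whose index $T$ has attribute counts $q$. There are $\binom{k+m-2}{m-2}$ vectors with $q_m=0$. Letting $z\to\infty$ proves the theorem. ■

The last construction shows that no constant ratio removes either the factor $2^m$ or the logarithm.

**Theorem 5** For $m\geqslant2$ and every $\alpha\geqslant1$, $\beta_\alpha(m,k)\geqslant2^{m-2}\ln(1+k/2^m)$.

**Proof** Put $M=\min\{2^m-2,k\}$, $a=\lfloor\log_2(1+k/M)\rfloor\geqslant1$, and $z=m2^a$. List $M$ distinct nonempty proper subsets $J$ of the attributes in nonincreasing order of size. For each $J$ in turn, create stages $(J,0),\ldots,(J,a-1)$, and number all stages consecutively from 1.

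Stage $(J,b)$ has $2^b$ groups of $z/2^b$ points. The set of attributes in each of them is exactly $J$, which we call its *type*. There are $M(2^a-1)\leqslant k$ groups in total.

Place the groups at distinct leaves of a star, and put one point of every attribute at its hub. A group of the $i$-th stage is at distance $\ell_i=(\alpha+1)^{-i}$ from the hub.

Suppose that the $i$-th stage is $(J,b)$. We define a quota vector $q$ as follows.

- Each earlier group of type $J$ contributes one unit to an attribute in $J$.
- Each earlier group of type $J'\neq J$ contributes one unit to an attribute in $J'\setminus J$. This set is nonempty by the ordering.
- The remaining units, of which there is at least one, go to an attribute outside $J$.

We can open a center at the hub and in every earlier group, and discard the $z$ points of stage $i$. Thus, $\alpha\,\mathrm{OPT}(q)\leqslant\alpha\ell_{i+1}<\ell_i$.

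Let $Z$ be $\alpha$-universal. Each of the $2^{b+1}-1$ groups in stages $(J,0),\ldots,(J,b)$ must either lie in $Z$ or contain its own center. Since $q(J)=2^b-1$, at least $2^b$ of them lie in $Z$. Thus, for every $b<a$, the set $Z$ contains at least $2^b$ groups of type $J$ of size at least $z/2^b$. The deleted groups of type $J$ therefore contain at least

$$z+\sum_{b=1}^{a-1}2^{b-1}\frac{z}{2^b}=\frac{(a+1)z}{2}$$

points. Summing over the types gives $|Z|/z\geqslant(M/2)\log_2(1+k/M)$.

If $M=k$, this equals $k/2$, and we use $\ln(1+x)\leqslant x$. Otherwise, $2^{m-1}\leqslant M\leqslant2^m$. The stated bound follows in both cases. ■

Theorems 1–5 together prove Eq. (1).

The lower bounds do not depend on allowing zero quotas. For each attribute, add a sufficiently large and remote group with only that attribute, and raise its quota by one. Each new group consumes the added center. The same bounds then hold for positive quotas with total $k+m$.

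## 5 Conclusion

We have determined the cost of deleting outliers before the fairness quotas are known. Below ratio 2, every quota vector may need its own outliers. Between ratios 2 and 3, the exponent of $k$ drops by exactly one. Above ratio 3, the deletion factor is $\Theta(2^m\log(1+k/2^m))$. We have not determined the factor at $\alpha=2$, or at $\alpha=3$ for $m\geqslant3$. It also remains open whether the logarithmic bound can be attained in polynomial time for $3<\alpha\leqslant6$.
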